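# A SHORT CONVERGENCE PROOF FOR MODE INSERTION IN SWITCHED SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper gives a short, self-contained proof of the convergence theorem of Axelsson, Wardi and Egerstedt for an algorithm that alternates exact switching-time optimization with the insertion of one mode. The setting is theirs: finitely many $C^2$ modes, a $C^2$ running cost, and uniformly bounded trajectories. The proof rests on the fact that, once the switching times are stationary, the insertion gradient is Lipschitz in time with a constant independent of the number of switches. One fixed step size then passes every Armijo test, so the values of the optimality function are square-summable and tend to zero.

**Keywords:** Switched systems, mode scheduling, insertion gradient, Armijo step size, sufficient descent.

## 1. INTRODUCTION

An autonomous switched system follows, at each instant, one member of a finite family of vector fields,

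$$\dot x(t)\in\{f_a(x(t))\}_{a\in A},\qquad t\in[0,T], \tag{1}$$

where $x(t)\in R^n$. Such models occur in robotics, power electronics and manufacturing. The scheduling problem is to choose the order of the modes and the times of the switches so as to minimize an integral cost.

Ref. (Egerstedt *et al.*, 2003) expressed the derivative of the cost with respect to a switching time in terms of a costate. Ref. (Axelsson *et al.*, 2005), henceforth AWE, proposed to optimize the switching times, insert the mode that lowers the cost at the fastest rate, and repeat. Its main theorem, the second of two statements numbered Proposition 2.1 there, says that this rate tends to zero. AWE describes the analysis as highly technical and defers it to a memorandum (Axelsson *et al.*, 2004); a journal treatment is (Axelsson *et al.*, 2008).

Later work modified the algorithm. Ref. (Gonzalez *et al.*, 2010) added constraints and continuous inputs, while Refs. (Wardi and Egerstedt, 2011; Caldwell and Murphey, 2016) change the mode on many intervals at once. Ref. (Hale *et al.*, 2016) has a brief convergence proof, but for an algorithm on relaxed controls whose optimality function is an integral over time rather than a pointwise minimum.

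The difficulty in AWE's theorem is that the inserted mode, as it widens, may run over arbitrarily many switching times. At each of them the descent curve bends and the insertion gradient can, in general, jump. Wardi and Egerstedt (2011) suggest that these jumps are the reason the earlier proof needs optimized switching times. For their own algorithm they obtain descent from a second-derivative bound on single-mode intervals, a perturbation bound for the insertion gradient, and a recursion over intermediate schedules.

The proof given here notes that each jump equals a derivative that the timing optimization has just set to zero. The whole insertion can therefore be estimated at once, from one costate. No intermediate schedules, perturbed costates or derivatives along the descent curve are needed, and the only outside tools are Taylor's formula and Gronwall's inequality.

Both ingredients have classical sources. Proposition 2.1 below is a case of the increment formula of (Rozonoer, 1959), the kind of estimate behind the strong-variation methods of (Mayne and Polak, 1975). The vanishing of the jumps is the Weierstrass–Erdmann condition that the Hamiltonian be continuous at a corner, and a related cancellation at the insertion time appears in AWE's Eq. (18). The passage from sufficient descent to convergence follows AWE and (Polak, 1997). The contribution is to show that these facts suffice. I have not been able to consult the texts of (Axelsson *et al.*, 2004; 2008), so my comparison with them relies on the accounts in AWE and (Wardi and Egerstedt, 2011).

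Section 2 states the algorithm and proves its convergence, Section 3 works out an example, and Section 4 concludes.

## 2. PROBLEM FORMULATION AND PROOF OF CONVERGENCE

A *schedule* consists of modes $f_1,\dots,f_{N+1}$ drawn from the family in (1), together with switching times $0=\tau_0\le\tau_1\le\dots\le\tau_{N+1}=T$. The number $N$ is arbitrary. Put $f(x,t):=f_i(x)$ for $t\in[\tau_{i-1},\tau_i)$, and extend $f$ to $t=T$ by left continuity. The state and the cost of the schedule are given by

$$\dot x=f(x,t),\quad x(0)=x_0,\qquad J=\int_0^T L(x(t))\,dt, \tag{2}$$

where $x_0$ is fixed.

**Assumption 2.1.** (i). The set $A$ is finite, and $L$ and the $f_a$ are $C^2$ on $R^n$. (ii). There is a closed ball $B$ such that the state of every schedule exists on $[0,T]$ and stays in $B$.

Part (ii) is the standing property that AWE records immediately after its growth condition $\|f_a(x)\|\le K(\|x\|+1)$. It follows from that condition by Gronwall's inequality when $K$ is a global constant. I assume it directly because the printed condition lets $K$ depend on a compact set, which would admit $\dot x=x^2$ and could leave $J$ undefined.

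With subscript $x$ denoting a derivative, define the costate by

$$\dot p=-f_x(x,t)^Tp-L_x(x)^T,\qquad p(T)=0, \tag{3}$$

and the *insertion gradient* of a mode $g$ by

$$D_g(t):=p(t)^T\big(g(x(t))-f(x(t),t)\big). \tag{4}$$

Throughout, the constants in $O(\cdot)$ depend only on $T$, $B$, $L$ and the family of modes, and never on the schedule. The modes, $L$, and their first two derivatives are bounded on $B$. Hence (3) is a linear equation with bounded coefficients, and

$$x,\ \dot x,\ p,\ \dot p,\ D_g,\ J\ \text{ are all } O(1). \tag{5}$$

For an interval $I\subset[0,T]$, let $J_{g,I}$ be the cost of the schedule that uses $g$ on $I$ and is unchanged elsewhere. The interval may contain any number of switching times.

**Proposition 2.1.** Under Assumption 2.1, for every schedule, every mode $g$, and every interval $I\subset[0,T]$ of length $\ell$,

$$J_{g,I}-J=\int_I D_g(t)\,dt+O(\ell^2). \tag{6}$$

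*Proof.* Let $y$ be the new state, let $z:=y-x$, and let $\chi$ be the indicator function of $I$. Then $z(0)=0$ and, except at finitely many times,

$$\dot z=f(y,t)-f(x,t)+\chi\cdot\big(g(y)-f(y,t)\big).$$

Thus $\dot z=O(\|z\|+\chi)$, and Gronwall's inequality gives $z=O(\ell)$ on $[0,T]$. Taylor's formula on $B$ now yields

$$\dot z=f_x(x,t)z+\chi\cdot\big(g(x)-f(x,t)\big)+O(\ell^2+\ell\chi),$$

$$L(y)-L(x)=L_x(x)z+O(\ell^2).$$

Combining these with (3), the terms linear in $z$ cancel:

$$\frac{d}{dt}(p^Tz)+L(y)-L(x)=\chi D_g+O(\ell^2+\ell\chi).$$

Integrate over $[0,T]$ and use $z(0)=0$ and $p(T)=0$. □

Suppose that $\tau_{k-1}<\tau_k=\dots=\tau_r<\tau_{r+1}$, where $1\le k\le r\le N$. Call $\tau_k,\dots,\tau_r$ an *interior block*. A schedule is *stationary* if the derivative of $J$ with respect to a common shift of the times in any interior block vanishes:

$$\sum_{j=k}^{r}\frac{dJ}{d\tau_j}=0. \tag{7}$$

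This is AWE's Eq. (11), one part of the optimality condition enforced by its timing optimization. The other parts will not be needed.

**Proposition 2.2.** Under Assumption 2.1, there is a constant $C>0$ with the following property. For every stationary schedule and every mode $g$, the function $D_g$ is continuous on $[0,T]$, and

$$|J_{g,I}-J-\ell D_g(\tau)|\le C\ell^2 \tag{8}$$

for every interval $I\subset[0,T]$ of length $\ell$ and every $\tau\in I$.

*Proof.* By (4), $D_g$ can be discontinuous only at the position $s$ of an interior block $\tau_k,\dots,\tau_r$, where

$$D_g(s^+)-D_g(s^-)=p(s)^T\big(f_k(x(s))-f_{r+1}(x(s))\big). \tag{9}$$

Shifting the block by a small $\delta$ puts $f_k$ on $[s,s+\delta)$ if $\delta>0$, and puts $f_{r+1}$ on $[s+\delta,s)$ if $\delta<0$. In both cases, by (6), the cost changes by

$$\int_s^{s+\delta}p^T\big(f_k(x)-f_{r+1}(x)\big)\,dt+O(\delta^2).$$

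Hence the jump (9) equals the derivative in (7), which is zero, and $D_g$ is continuous.

Between switching times, (4) and (5) give $\dot D_g=O(1)$. By continuity, $D_g(t)-D_g(\tau)=O(|t-\tau|)$ on all of $[0,T]$. Substituting this in (6) gives (8). □

For a stationary schedule, define the optimality function

$$\Theta:=\min\{D_g(\tau):\ g=f_a,\ a\in A,\ \tau\in[0,T]\}. \tag{10}$$

The minimum exists by continuity, and taking $g$ to be the active mode shows that $\Theta\le0$. By (8), $D_g(\tau)$ is the one-sided derivative of the cost with respect to the length of an insertion at $\tau$, even if $\tau$ is a switching time. Thus $\Theta$ is the quantity in AWE's Eq. (16). Admitting $\tau=0$ and $\tau=T$ does not change the infimum, and ensures that it is attained.

Suppose that $\Theta<0$ and that $(g,\tau)$ attains the minimum. AWE's descent curve $c(\lambda)$, $\lambda\ge0$, starts by placing $g$ between two new switching times at $\tau$. These move apart at speed $|\Theta|$ each, carry along any switching times they meet, and halt at $0$ and $T$. In closed form, let

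$$I(\lambda)=[u,v]:=\big[\tau-\lambda|\Theta|,\ \tau+\lambda|\Theta|\big]\cap[0,T].$$

Every switching time $t_j$ listed before $g$ becomes $\min\{t_j,u\}$, and every one listed after $g$ becomes $\max\{t_j,v\}$. The resulting schedule runs $g$ on $I(\lambda)$ and is unchanged elsewhere, so

$$J(c(\lambda))=J_{g,I(\lambda)}. \tag{11}$$

The step size along this curve is chosen by the rule of (Armijo, 1966).

**Algorithm 2.1.**

*Given:* A schedule, a constant $\alpha\in(0,1)$, and a sequence of positive numbers $\lambda_\nu$ decreasing to $0$.

*Step 1.* Move the switching times to obtain a stationary schedule whose cost is no larger.

*Step 2.* Find $\Theta$ and a minimizing pair $(g,\tau)$ in (10). Stop if $\Theta=0$.

*Step 3.* Let $\lambda_{arm}$ be the largest $\lambda_\nu$ that satisfies

$$J(c(\lambda_\nu))-J(c(0))\le-\alpha\lambda_\nu\Theta^2. \tag{12}$$

Return to Step 1 with the schedule $c(\lambda_{arm})$.

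As in AWE, Step 1 is taken to be carried out exactly. AWE counts the Armijo step as the first move of the next timing optimization, whose later moves do not increase the cost. Every run of its algorithm is therefore a run of Algorithm 2.1. Let $J_m$ and $\Theta_m$ be the values of $J$ and $\Theta$ after the $m$th execution of Step 1.

**Proposition 2.3.** Under Assumption 2.1, the step size $\lambda_{arm}$ always exists. If Algorithm 2.1 does not stop, then

$$\sum_{m=1}^{\infty}\Theta_m^2<\infty,\qquad\text{and hence}\qquad\lim_{m\to\infty}\Theta_m=0. \tag{13}$$

*Proof.* By (5), there is $M>0$ such that $|\Theta|\le M$ for all stationary schedules. Fix a term $\lambda_*$ of the sequence $\{\lambda_\nu\}$ with

$$\lambda_*\le\min\Big\{\frac{T}{M},\ \frac{1-\alpha}{2C}\Big\}. \tag{14}$$

Consider any execution of Step 3. Put $\theta:=-\Theta>0$, and let $\ell$ be the length of $I(\lambda_*)$. Since $\tau\in[0,T]$ and $\lambda_*\theta\le T$, we have $\lambda_*\theta\le\ell\le2\lambda_*\theta$. In particular, $C\ell\le(1-\alpha)\theta$. By (8) and (11),

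$$J(c(\lambda_*))-J(c(0))\le-\ell\theta+C\ell^2\le-\alpha\ell\theta\le-\alpha\lambda_*\theta^2.$$

Thus $\lambda_*$ passes the test (12), so $\lambda_{arm}$ exists and is at least $\lambda_*$. Since Step 1 does not increase the cost,

$$J_{m+1}\le J_m-\alpha\lambda_*\Theta_m^2. \tag{15}$$

Summing over $m$ gives (13), because $J$ is bounded by (5). □

*Remark.* AWE mentions time-varying costs and restrictions on the order of the modes, without formulating them. The proofs above never differentiate $L$ in time, so they hold for $L(x,t)$ whenever $L$, $L_x$ and $L_{xx}$ are jointly continuous. Moreover, the proof of (15) uses only $D_g(\tau)=\Theta<0$, and not minimality. It therefore applies when $\Theta$ is a negative minimum attained over a restricted set of pairs $(g,\tau)$. Connecting modes may also be placed on either side of $g$, since (11) is unaffected if they keep zero duration along the curve.

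## 3. WORKED EXAMPLE

A scalar example shows the role of stationarity. Let $T=1$, $x_0=0$ and $L(x)=x$, with the two modes $\dot x=1$ and $\dot x=0$. Every schedule has $p(t)=1-t$ and $J\ge0$. Use the first mode until a time $s\in(0,1]$ and the second mode, $g\equiv0$, afterwards. Then

$$J=s-\frac{s^2}{2},\qquad D_g(t)=\begin{cases}t-1,&t<s,\\ 0,&t\ge s,\end{cases}$$

and the minimum in (10) equals $-1$, attained at $\tau=0$.

If $s<1$, the schedule is not stationary, and $D_g$ jumps by $1-s=dJ/ds$. No change of schedule can lower the cost by more than $s$, although $\Theta=-1$. Letting $s\to0$ shows that a uniform bound such as (15) fails without stationarity.

If $s=1$, there is no interior block, and the schedule is stationary. For $0<\lambda\le1$,

$$J(c(\lambda))-J(c(0))=-\lambda+\lambda^2/2.$$

Such a step passes (12) exactly when $\lambda\le2(1-\alpha)$, which matches the dependence on $\alpha$ in (14).

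## 4. CONCLUSIONS

The convergence theorem of AWE follows from one increment formula used twice. Applied to the shift of a block, the formula shows that stationarity removes the jumps of the insertion gradient. Applied to the inserted interval, it gives a decrease proportional to $\Theta^2$, however many switching times that interval covers. Under Assumption 2.1 and with exact timing optimization, this proves convergence for every Armijo constant in $(0,1)$ and every positive sequence of trial steps decreasing to zero.
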